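# How many events does the position-rate link need? Minimax rates for latent space dynamic network actor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position-rate link relates how often an actor acts to two summaries of its latent positions, latent popularity and excess self-affinity. The second describes how an actor would rate a copy of itself, a choice that is never observed. We determine how accurately these quantities can be estimated. There are $n$ actors with positions of bounded norm in dimension $D$. Each sends of the order of $d$ events, with $d$ at least a large multiple of $\log n$. The effect of past events on receiver choice is either known and bounded, with $d\le n$, or an unknown non-negative reciprocity effect with a bounded coefficient, with $d\le n^{1/4}$. For every $D$, the minimax mean absolute error is of order $1/\sqrt d$ for popularity and $\min\{1,D/\sqrt d\}$ for excess self-affinity. For the covariance between excess self-affinity and given activity effects, bounded and with non-vanishing variance, it is of order $\min\{1,D/(\sqrt d\log(eD))\}$. No eigenvalue gap or incoherence condition is imposed. Popularity can thus be learnt in any dimension, whereas the link in self-affinity takes $(D/\log D)^2$ events per actor. This is far more than prediction requires, but less than is needed to estimate the self-affinities themselves.

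***Keywords:*** dynamic network actor models; functional estimation; latent space models; minimax rates; relational events

## 1 Introduction

In a dynamic network actor model (DyNAM; Stadtfeld and Block, 2017), relational events (Butts, 2008) are generated by a rate sub-process, which picks the next sender, and a choice sub-process, which picks the receiver. Caimo and Gollini (2026) place latent positions in the choice sub-process. They regress each actor's activity effect on two summaries of its positions, latent popularity and excess self-affinity, and call this regression the position-rate link. They prove that generic positions are identified up to transformations that preserve both summaries. They leave the latent dimension $D$ unselected, and in their e-mail data the two parts of the link respond very differently to it. As $D$ goes from 1 to 3, the contrast for popularity moves from 2.54 to 2.97, while that for excess self-affinity moves from 0.15 to 0.98.

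Identification does not tell us how many events are needed. Self-affinity is a diagonal entry of the matrix of latent affinities, and no event falls on the diagonal. Existing theory bounds the error in the whole matrix (Ma et al., 2020; Chen and Lei, 2024), where the diagonal has negligible weight, or the error in the positions in terms of the smallest eigenvalue (Yan and Levin, 2023). Standard guarantees for recovering a missing diagonal require incoherence and, with noisy data, a signal stronger than the noise (Saunderson et al., 2012; Zhang et al., 2022). This excludes what turns out to govern the problem: dimensions too weak to be recovered, whose contributions cancel off the diagonal but add up on it.

We make three contributions. For the model of Section 2, Section 3 gives the minimax rates for popularity, for excess self-affinity and for the covariance of the latter with activity. Upper and lower bounds match up to constants for every $D$. The same section shows that when $D$ is large, even the sign of an almost perfect linear link cannot be determined. Section 4 constructs optimal estimators, including one that estimates the covariance without estimating any actor's self-affinity. Section 5 discusses limitations, and the appendices contain the proofs.

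The logarithmic gain in our third rate belongs to a line of work that pairs approximation with moment matching (Lepski et al., 1999; Cai and Low, 2011). This work has been extended to spectra of matrices (Kong and Valiant, 2017; Khetan and Oh, 2017; Bakshi et al., 2026). The closest result is that of Thépaut and Verzelen (2021), who gain a logarithm of the matrix size when estimating the nuclear norm of a matrix fully observed in Gaussian noise. Our target is not a function of the spectrum, and the matrix is seen only through dependent events and a nonlinear choice rule. Its singular values may lie far above or below the noise level, and the gain is a logarithm of the rank.

## 2 The model

### 2.1 Events and positions

Actors $1,\dots,n$ are observed over $[0,T]$. Actor $i$ sends events at a rate that may be any function of the history and of fixed activity effects $a_1,\dots,a_n$. An example is $\lambda_i(t)=\exp\{\xi^\top s(i;t)+a_i\}$. An event sent by $i$ at time $t$ goes to $j\ne i$ with probability
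$$p_{ij}(t)=\frac{\exp\{b_{ij}(t)+u_i^\top v_j\}}{\sum_{l\ne i}\exp\{b_{il}(t)+u_i^\top v_l\}},\qquad u_i,v_j\in\mathbb R^D.$$
Here $b_{ij}(t)$ is a function of the history, usually a linear combination $\zeta^\top s(i,j;t)$ of statistics. We treat the positions as fixed unknowns.

### 2.2 The summaries and the link

With bars denoting averages over actors, latent popularity and excess self-affinity are
$$\pi_i=\bar u^\top(v_i-\bar v),\qquad \rho_i=(u_i-\bar u)^\top(v_i-\bar v).$$
For given weights $w_i\in[-1,1]$ we measure the link by
$$\Gamma=\frac1n\sum_i w_i\rho_i .$$
When $w_i$ is proportional to $a_i-\bar a$, this is the covariance between activity and excess self-affinity, up to scale. Residuals of activity on popularity give the partial covariance, and indicators give comparisons between activity groups.

### 2.3 Assumptions

Fix $B\ge2$, and let $C_0$ be a sufficiently large constant depending only on $B$.

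**(A1)** $\|u_i\|^2\le B$ and $\|v_i\|^2\le B$ for all $i$.

**(A2)** There is a $d\ge C_0\log n$ such that, for all positions satisfying (A1), with probability at least $1-1/d$ every actor sends between $d$ and $Bd$ events in each half of $[0,T]$.

If the rates are bounded above and away from zero and $T$ is at least a large multiple of $\log n$, then (A2) holds for a suitable $B$, with $d$ proportional to $T$. We also require one of two conditions on the history term. Let $N_{ji}(t)$ be the number of events from $j$ to $i$ before $t$.

**(K)** *Known history term.* The function $b$ is known, $|b_{ij}(t)|\le B$, and $d\le n$.

**(U)** *Unknown reciprocity.* The function $b$ is unknown, $0\le b_{ij}(t)\le BN_{ji}(t)$, and $d\le n^{1/4}$.

Condition (K) allows any bounded statistics, including triadic ones. Condition (U) covers the choice model of Caimo and Gollini, $b_{ij}(t)=\zeta\log\{1+N_{ji}(t)\}$, with unknown $\zeta\in[0,B]$.

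Constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 3 Limits of inference

### 3.1 Minimax rates

Define
$$\mathcal R_\pi=\inf\sup E\,\frac1n\sum_i|\hat\pi_i-\pi_i|,\qquad
\mathcal R_\rho=\inf\sup E\,\frac1n\sum_i|\hat\rho_i-\rho_i|,\qquad
\mathcal R_\Gamma=\inf\sup E|\hat\Gamma-\Gamma|.$$
The infima are over all estimators, possibly randomised, and the suprema are over positions in $\mathbb R^D$ satisfying (A1).

**Theorem 1.** *Assume (A2) and either (K) or (U), and let $n^{-1}\sum_iw_i^2\ge1/B$. For every $D\ge1$,*
$$\mathcal R_\pi\asymp\frac1{\sqrt d},\qquad
\mathcal R_\rho\asymp\min\Big\{1,\frac D{\sqrt d}\Big\},\qquad
\mathcal R_\Gamma\asymp\min\Big\{1,\frac D{\sqrt d\,\log(eD)}\Big\}.$$
*The lower bounds hold for each fixed rate sub-process and history term, even when these are known. The upper bounds are attained without knowledge of the rate sub-process beyond $d$ and $B$, and under (U) without knowledge of $b$. The estimators of $\pi$ and $\rho$ do not use $D$. The upper bound for $\Gamma$ also holds for any weights in $[-1,1]$ computed from the first half of the data.*

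The last statement allows the activity effects to be estimated. Since $|\rho_i|\le4B$, weights with mean absolute error $O(d^{-1/2})$ leave the rate unchanged. For example, if $\xi$ is known, then $e^{a_i}$ times the exposure of $i$ up to its $\lceil d\rceil$th event is a Gamma variable with shape $\lceil d\rceil$, which gives this accuracy.

The lower bound is not an artefact of measuring the link by a covariance.

**Theorem 2.** *Under the assumptions of Theorem 1, let $D\ge\sqrt d\log d$. For a sufficiently small $c>0$, consider the positions that satisfy (A1) and*
$$\frac1n\sum_i|\rho_i-\beta w_i|\le\frac3{\sqrt n}\quad\text{for some }\beta\text{ with }|\beta|\ge c .$$
*Every rule for deciding the sign of $\beta$ errs with probability at least $1/4$ at some such positions.*

### 3.2 Interpretation of the rates

Each actor has $2D$ coordinates, so a parameter count suggests that $d\gg D$ should suffice for everything. Under the assumptions above, the conditions for uniformly consistent estimation are instead the following.

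| Target | Necessary and sufficient |
|---|---|
| Latent popularities | $d\to\infty$ |
| Link covariance $\Gamma$ | $d\gg\{D/\log(eD)\}^2$ |
| Excess self-affinities | $d\gg D^2$ |

The number of actors does not appear. A larger network with the same number of events per actor does not help in the worst case, although $\Gamma$ is an average over actors.

The latent log-odds are estimated with mean squared error $O(d^{-1/2})$ in every dimension (Proposition 1). A fitted model can therefore describe receiver choice almost perfectly and still give the link the wrong sign. In the other direction, when $(D/\log D)^2\ll d\lesssim D^2$, the covariance can be estimated consistently although the individual self-affinities cannot.

## 4 Estimation approach

We describe the estimators under (K). Appendix C gives the changes needed under (U). All final estimates are truncated to $[-4B,4B]$, so an event of probability $O(1/d)$ adds only $O(1/d)$ to the risk.

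### 4.1 Removing the history

For all $i,j$, including $i=j$, put
$$\eta_{ij}=u_i^\top v_j-\log\Big\{\frac1n\sum_{l\ne i}e^{u_i^\top v_l}\Big\},\qquad K=\eta/n .$$
For $j\neq i$, the choice probability without history is $p_{ij}=e^{\eta_{ij}}/n$. Let $\mathcal H$ be the compact convex set of matrices $(x_i^\top y_j)$ with $\|x_i\|^2,\|y_j\|^2\le3B$, in any dimension. Let $\mathcal H_D$ be the subset obtained in dimension $D+1$. The logarithm above is at most $2B$ in absolute value and can be absorbed in one more coordinate, so $\eta\in\mathcal H_D$. With dots denoting averages,
$$\pi_i=\eta_{\cdot i}-\eta_{\cdot\cdot},\qquad\rho_i=\eta_{ii}-\eta_{i\cdot}-\pi_i.\tag{1}$$

Keep each event $(i,j,t)$ with probability $\exp\{-b_{ij}(t)-B\}\ge e^{-2B}$. Given the past and the sender, the receiver of a kept event has law $(p_{ij})_j$. The process can therefore be constructed by reading these receivers from independent lists of independent draws, one list for each actor and each half of the window.

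Take the first $M_i$ entries of each list, using independent Poisson numbers with mean $m=e^{-2B}d/4$. The resulting counts are $Z'$ for the first half and $Z$ for the second. They have independent Poisson entries with means
$$\mu_{ij}=me^{\eta_{ij}}/n\quad(i\ne j),\qquad\mu_{ii}=0,$$
and $Z$ is independent of $Z'$ and of the first half of the data. By (A2) and Chernoff's bound, all these entries are observed except with probability $1/d+O(ne^{-cd})=O(1/d)$. We may thus treat $Z'$ and $Z$ as the data.

### 4.2 Individual summaries

With $\lambda_0=C_1/\sqrt d$ for a large constant $C_1$, solve the convex programme
$$\tilde\eta\in\arg\min_{\eta'\in\mathcal H}\ \sum_{i\ne j}\Big(\frac{e^{\eta'_{ij}}}{n^2}-\frac{Z'_{ij}\eta'_{ij}}{nm}\Big)+\lambda_0\|\eta'/n\|_* .\tag{2}$$
Programmes of this type are used by Ma et al. (2020). The penalty corresponds to Normal priors on the positions, with variance of order $d^{-1/2}$ and no limit on the dimension. We obtain $\hat\rho$ by inserting $\tilde\eta$ in (1).

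For a pilot estimate $\hat\eta\in\mathcal H$ and an array $z$, define the one-step matrix
$$X(z)_{ij}=\frac{\hat\eta_{ij}-1}n+\frac{z_{ij}e^{-\hat\eta_{ij}}}m\quad(i\ne j),\qquad X(z)_{ii}=\frac{\hat\eta_{ii}}n .$$
Writing $\delta=\eta-\hat\eta$, we have
$$X(\mu)=K+R,\qquad R_{ij}=\frac{e^{\delta_{ij}}-1-\delta_{ij}}n\quad(i\ne j),\qquad R_{ii}=-\frac{\delta_{ii}}n.\tag{3}$$
With $\tilde\eta$ as pilot, the row and column sums of $X(Z)$ estimate $\eta_{i\cdot}$ and $\eta_{\cdot i}$. Centring the column sums gives $\hat\pi$.

### 4.3 The link

By (1), it remains to estimate $\operatorname{tr}(WK)$, where $W=\operatorname{diag}(w)$. For $k>0$ let
$$\psi(x)=\frac{\sin^6x}{x^5},\qquad H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
F(X)=\operatorname{tr}\Big[W\Big\{X-\frac1k\psi\big(kH(X)\big)_{12}\Big\}\Big],$$
where the subscript denotes the upper right block.

Since $\psi$ is bounded, $F(K)$ is within $CD/k$ of $\operatorname{tr}(WK)$. Since $\psi'(0)=1$, the linear term of $F$ cancels, and this is the term that cannot be observed. What is left is a series in $\operatorname{tr}\{W(XX^\top)^lX\}$, $l\ge1$. These are sums over closed walks, beginning with transitive triples.

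The function $\Phi(z)=F(X(z))$ has an unbiased estimator from Poisson counts. In multi-index notation it is the finite sum
$$\widehat\Phi(Z)=\sum_{\alpha\le Z}\binom Z\alpha\,\partial^\alpha\Phi(0).\tag{4}$$
Its variance is at most $Cd^{-1}\exp(Ck/\sqrt d)$, which allows $k\asymp\sqrt d\log(eD)$. The remainder $R$ in (3) could cancel this gain. We therefore use a second pilot, defined in Appendix A.2, that controls fourth powers of the errors.

**Algorithm 1** (estimation of the link).

1. *First half.* Compute $\tilde\eta$ from (2), the pilot $\hat\eta$ from (6), and the weights if they are not given.
2. *Second half.* (i) Estimate $\eta_{i\cdot}$ and $\pi_i$ with pilot $\tilde\eta$. (ii) Compute (4) with pilot $\hat\eta$ and $k=\kappa\sqrt d$, where $\kappa=c\log(eD)$ for a small constant $c$.
3. Return $\hat\Gamma=\widehat\Phi(Z)-n^{-1}\sum_iw_i(\widehat{\eta_{i\cdot}}+\hat\pi_i)$.

## 5 Discussion

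The two summaries in the position-rate link are both invariant, but they differ greatly in difficulty. Popularity is an average of affinities that the data sample directly. Self-affinity receives a contribution from every dimension, however weak. Conclusions about it need a restriction on the dimension or on the weak part of the spectrum, and good prediction of receivers does not supply one.

The results have limitations. They are worst-case rates with constants that we have not optimised, and they do not describe the plug-in or cut posteriors of Caimo and Gollini. They agree qualitatively with the pattern in the e-mail data but do not apply to those data, where employees send between 2 and 818 messages. Unknown coefficients of inertia or triadic statistics are not covered.

The estimator of $\Gamma$ uses $D$, and we do not know whether its logarithmic gain can be obtained in polynomial time. The convex method gives the rate $D/\sqrt d$ for the average of any Lipschitz function of $(w_i,\pi_i,\rho_i)$. This includes the entries of the normal equations of a spline link with fixed knots. Whether a logarithm can also be gained for such nonlinear averages remains open.

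## Appendix A: Upper bounds with a known history term

Since $C_0$ is large, $d$ and $n$ may be assumed to exceed any fixed constant. In A.1 and A.2 we allow the counts to be *perturbed*, that is, changed arbitrarily by a total of at most $n/d$. This is needed only in Appendix C.

### A.1 Individual summaries

**Proposition 1.** *With probability $1-O(1/d)$, the matrix $\Delta=(\tilde\eta-\eta)/n$ satisfies $\|\Delta\|_*\lesssim\min\{1,D/\sqrt d\}$ and $\|\Delta\|_F^2\lesssim d^{-1/2}$.*

**Proof.** Suppose that an $n\times n$ matrix $A$ has independent centred entries bounded by $h$, whose variances sum to at most $\sigma^2$ in each row and column. By Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13),
$$P(\|A\|>C\sigma+x)\le2n\exp\{-x^2/(Ch^2)\}.\tag{5}$$
Truncate the entries of $Z'$ at $h=8$ if $d\le\sqrt n$, and at $h=C\log n$ otherwise. With probability $1-O(1/n)$ no entry changes. The variances do not increase, and the means move by $O(1)$ in total. Taking $x=Ch\sqrt{\log n}$ gives $\|Z'-\mu\|\lesssim\sqrt d$ with probability $1-O(1/n)$. Choose $C_1$ so that this bound is at most $m\lambda_0/4$.

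Let $\Delta_o$ be the off-diagonal part of $\Delta$. Strong convexity of the exponential on $[-3B,3B]$ gives
$$c\|\Delta_o\|_F^2\le\tfrac14\lambda_0\|\Delta\|_*+Cd^{-2}+\lambda_0(\|K\|_*-\|K+\Delta\|_*),$$
where $Cd^{-2}$ covers a perturbation. If $\|\Delta\|_*\le\lambda_0$ there is nothing to prove. Otherwise $Cd^{-2}\le\lambda_0\|\Delta\|_*/4$, and hence $\|\Delta_o\|_F^2\lesssim\lambda_0\|\Delta\|_*$. On the diagonal,
$$\sum_i\Delta_{ii}^2\le\frac{6B}n\sum_i|\Delta_{ii}|\le\frac{6B}n\|\Delta\|_*.$$
Therefore $\|\Delta\|_F^2\lesssim\lambda_0\|\Delta\|_*$. Members of $\mathcal H$ have nuclear norm at most $3Bn$, so $\|\Delta\|_*\le6B$ and the second claim follows.

As in Negahban and Wainwright (2011), write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is obtained by projecting out the column and row spaces of $K$. Then $\Delta_1$ has rank at most $2D+2$, and $\|K\|_*-\|K+\Delta\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*$. The convexity inequality now gives $\|\Delta_2\|_*\le3\|\Delta_1\|_*$. Thus $\|\Delta\|_*^2\lesssim D\|\Delta\|_F^2\lesssim D\lambda_0\|\Delta\|_*$. $\square$

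Let $\Pi$ be the centring projection. The vector $\rho$ is the diagonal of $\Pi\eta\Pi$, so
$$\frac1n\sum_i|\hat\rho_i-\rho_i|\le\|\Pi\Delta\Pi\|_*\le\|\Delta\|_*.$$
This proves the upper bound for $\mathcal R_\rho$.

Given $\tilde\eta$, each row or column sum of $X(Z)$ has variance $O(1/d)$. By (3), their average absolute bias is at most $n^{-1}\sum_{i,j}|R_{ij}|\lesssim\|\Delta\|_F^2+1/n$. A perturbation adds $O(d^{-2})$. Hence $\eta_{i\cdot}$, $\eta_{\cdot i}$ and $\pi_i$ are all estimated with mean absolute error $O(d^{-1/2})$.

### A.2 The second pilot

Put $\Lambda=\log d$. Let $t$ range over the powers of $1/2$ in $[d^{-1/2},1]$, and set $\ell_t=\lceil C\Lambda\min\{t^{-2},D\}\rceil$ with $C$ large.

We first construct a function $q_t$ of two labels, each of $\ell_t$ bits, with the following property. For every member of $\mathcal H_D$, the rows and columns can be labelled so that the matrix $Q_{ij}=q_t(\text{label of row }i,\text{ label of column }j)$ is within $t$ of it, except on a proportion $d^{-2}$ of the entries.

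If $D\le t^{-2}$, round the vectors $x_i,y_j$ to a net of mesh $ct$, which has at most $(C/t)^{D+1}$ points. Otherwise, pad the vectors in two new coordinates so that all have squared norm $3B$ and the products $x_i^\top y_j$ are unchanged. Label each vector by its signs relative to $\ell_t$ random hyperplanes (Charikar, 2002). The bits of two vectors disagree independently, with probability equal to their angle divided by $\pi$. Set $q_t=3B\cos(\pi\times\text{proportion of disagreements})$. By Hoeffding's inequality, each entry has error above $t$ with probability at most $d^{-2}$, so some choice of hyperplanes works.

For $x\in\{1,d^{-1/4}\}$, let $\mathcal S_{t,x}$ consist of the sets
$$A=\{(i,j)\in I\times I:\ i\ne j,\ Q_{ij}-Q'_{ij}>3t\},$$
where $|I|\le xn$ and $Q,Q'$ are any two labelled matrices. Only labels in $I$ matter, so
$$|\mathcal S_{t,x}|\le(e/x)^{xn}2^{4xn\ell_t}\le e^{3xn\ell_t}.$$
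Write $Z'(A)=\sum_AZ'_{ij}$ and $\mu_{\eta'}(A)=\sum_Ame^{\eta'_{ij}}/n$. The pilot $\hat\eta$ is any member of $\mathcal H_D$ such that
$$\big|Z'(A)^{1/2}-\mu_{\hat\eta}(A)^{1/2}\big|\le3(xn\ell_t)^{1/2}\quad\text{for all }t,\ x\text{ and }A\in\mathcal S_{t,x}.\tag{6}$$
If there is none, put $\hat\eta=0$. This is a multiscale, localised version of the minimum distance method of Yatracos (1985).

**Proposition 2.** *With probability $1-O(1/d)$ there is a diagonal matrix $S$ with entries $\pm1$ such that the remainder in (3) satisfies*
$$\|R\|_F\,\|R+SRS\|_F\lesssim D^{2/3}/d .$$

**Proof.** For a Poisson variable $N$, Chernoff's bound gives $P(|\sqrt N-\sqrt{EN}|>y)\le2e^{-y^2}$. Take $y=2(xn\ell_t)^{1/2}$ and apply a union bound. A perturbation changes $Z'(A)^{1/2}$ by at most $(n/d)^{1/2}$. So with probability $1-O(1/d)$ the true $\eta$ satisfies (6). We work on this event.

Fix $t$, $x$ and $I$. Let $Q,Q'$ approximate $\eta,\hat\eta$, and let $a$ be the size of the corresponding set $A$ divided by $n^2$. Apart from a proportion $2d^{-2}$ of all pairs, $\delta_{ij}>t$ on $A$, and $A$ contains every off-diagonal pair of $I\times I$ with $\delta_{ij}>5t$. Since both matrices satisfy (6),
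$$nd\,(cta-Cd^{-2})\le\mu_\eta(A)-\mu_{\hat\eta}(A)\lesssim(xn\ell_t)^{1/2}(nda)^{1/2}.$$
Hence $a\lesssim x\ell_t/(dt^2)$. The same argument applies to $-\delta$. So at most $Cn^2x\ell_t/(dt^2)$ off-diagonal pairs in $I\times I$ have $|\delta_{ij}|>5t$. Summing over the $O(\Lambda)$ values of $t$ gives
$$\frac1{n^2}\sum_{i\ne j\in I}\delta_{ij}^4\lesssim\frac{x\Lambda^2}d\quad\text{whenever }|I|\le xn,\qquad\quad\|\delta/n\|_F^2\lesssim\frac{D\Lambda^2}d.\tag{7}$$
The first bound uses $\ell_t\lesssim\Lambda/t^2$. The second uses $\ell_t\lesssim D\Lambda$, and the diagonal contributes $O(1/n)$ to it.

Off the diagonal $|R_{ij}|\lesssim\delta_{ij}^2/n$, so (7) with $x=1$ gives $\|R\|_F^2\lesssim\Lambda^2/d$. If $D\ge\Lambda^3$, the identity matrix serves as $S$.

Suppose that $D<\Lambda^3$. Let $P_1,P_2$ project on the column and row spaces of $\delta$, which has rank at most $4D$. The leverages $h_i=n(P_1+P_2)_{ii}$ have average at most $8D$. Thus $I=\{i:h_i>8Dd^{1/4}\}$ has at most $nd^{-1/4}$ elements. Put $S_{ii}=1$ on $I$ and $S_{ii}=-1$ elsewhere. Then $R+SRS$ equals $2R$ on $I\times I$ and $I^c\times I^c$, and vanishes elsewhere. Its squared Frobenius norm has three parts.

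- Off-diagonal pairs in $I\times I$ contribute $O(\Lambda^2d^{-5/4})$, by (7).
- For $i,j\notin I$ we have $\delta_{ij}^2\le h_ih_j\|\delta/n\|_F^2$. These off-diagonal pairs contribute at most $CD^2d^{1/2}\|\delta/n\|_F^4\lesssim D^4\Lambda^4d^{-3/2}$.
- The diagonal contributes at most $Cn^{-1}\|\delta/n\|_*\lesssim n^{-1}\sqrt D\,\|\delta/n\|_F\lesssim D\Lambda d^{-3/2}$.

Therefore $\|R\|_F\|R+SRS\|_F\lesssim\Lambda^9d^{-9/8}\lesssim1/d$. $\square$

### A.3 Bias

**Lemma 1.** *Let $X$ be real and $G$ complex. The derivative of $F$ in a direction $A$ satisfies*

*(a) $|F'(X)[A]|\lesssim k\|X\|_F\|A\|_F$;*

*(b) $|F'(X)[A]|\lesssim k^2\|X\|_F^2\|A\|$;*

*(c) $|F'(X+G)[A]|\lesssim\sqrt n\,e^{6k\|G\|}\|A\|_F$.*

**Proof.** Let $f$ be the density of a sum of six independent uniform variables on $[-1,1]$. Its characteristic function is $(\sin x/x)^6$. Integration by parts gives $\psi'(x)=Ee^{\mathrm iyx}$, where $y$ has the even probability density $-yf'(y)$ on $[-6,6]$. Let $r$ be independent of $y$ and uniform on $[0,1]$. Duhamel's formula gives, also for complex $X$,
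$$F'(X)[A]=E\operatorname{tr}\Big[W\big\{H(A)-e^{\mathrm irykH(X)}H(A)\,e^{\mathrm i(1-r)ykH(X)}\big\}_{12}\Big].$$
The trace is bounded by the nuclear norm of the matrix in braces, and also by $\sqrt n$ times its Frobenius norm.

For real symmetric $H$, the matrix $e^{\mathrm iH}$ is unitary and $\|e^{\mathrm iH}-I\|_F\le\|H\|_F$. This gives (a).

Averaging over the sign of $y$ leaves a term with two cosines and a term with two sines. The bounds $\|I-\cos H\|_*\le\|H\|_F^2/2$ and $\|\sin H\|_F\le\|H\|_F$ give (b).

Finally, the Lie product formula gives $\|e^{\mathrm i(H+H')}\|\le e^{\|H'\|}$ for any complex $H'$, which proves (c). $\square$

**Lemma 2.** *For every real $R$ and every diagonal sign matrix $S$,*
$$|F(K+R)-\operatorname{tr}(WK)|\lesssim D/k+k\|R\|_F\|R+SRS\|_F .$$

**Proof.** The functions $\psi,\psi',\psi''$ are $O(|x|^{-5})$. Hence $\phi\mapsto\psi(\tan(\phi/2))$ is twice continuously differentiable on the circle, and its Fourier coefficients satisfy $\sum_l|l\,c_l|<\infty$. For real symmetric $H$ we have $\psi(H)=\sum_lc_lU^l$, where $U=2(I-\mathrm iH)^{-1}-I$ is unitary.

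If $H'$ is real symmetric and $H-H'$ has rank $r$, then $U-U'$ has rank at most $r$ and norm at most 2. Thus $\|U^l-U'^l\|_*\le2r|l|$, and $\|\psi(H)-\psi(H')\|_*\lesssim r$. Applying this to $kH(K+R)$ and $kH(R)$ gives
$$|F(K+R)-\operatorname{tr}(WK)-F(R)|\lesssim D/k .$$

The function $F(R)$ is a series in $\operatorname{tr}\{W(RR^\top)^lR\}$, and $S$ commutes with $W$. Therefore $F(-SRS)=-F(R)$. Integrating Lemma 1(a) along the segment from $-SRS$ to $R$ gives $2|F(R)|\lesssim k\|R\|_F\|R+SRS\|_F$. $\square$

### A.4 Variance and completion of the proof

**Lemma 3.** *Let $\Phi$ be entire of exponential type, and let $Z$ have independent Poisson entries with means $\mu$. The estimator (4) satisfies*
$$E\widehat\Phi(Z)=\Phi(\mu),\qquad E|\widehat\Phi(Z)|^2=\sum_\alpha\frac{\mu^\alpha}{\alpha!}|\partial^\alpha\Phi(\mu)|^2 .$$

**Proof.** Let $e$ index the entries. For $\Phi_y(z)=\exp(y\cdot z)$ we have $\widehat\Phi_y(Z)=\prod_e(1+y_e)^{Z_e}$. The Poisson generating function gives $E\widehat\Phi_y=\Phi_y(\mu)$ and
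$$E\,\widehat\Phi_y\overline{\widehat\Phi_{y'}}=\Phi_y(\mu)\overline{\Phi_{y'}(\mu)}\exp\Big(\sum_e\mu_ey_e\overline{y'_e}\Big)=\sum_\alpha\frac{\mu^\alpha}{\alpha!}\,\partial^\alpha\Phi_y(\mu)\,\overline{\partial^\alpha\Phi_{y'}(\mu)} .$$
For a general $\Phi$, the derivatives at zero grow at most geometrically. Thus $\Phi$ is the average of $\Phi_y\sum_\alpha\partial^\alpha\Phi(0)y^{-\alpha}$ over $y$ in a sufficiently large torus. Fubini's theorem completes the proof. $\square$

**Lemma 4.** *If $X$ is real, $v\lesssim1/(nd)$ and $k=\kappa\sqrt d$ with $\kappa\le n$, then*
$$\sum_{\alpha\ne0}\frac{v^{|\alpha|}}{\alpha!}|\partial^\alpha F(X)|^2\lesssim\frac{e^{C\kappa}}d .$$

**Proof.** Let $G$ have independent standard complex Gaussian entries. The monomials $G^\alpha$ are orthogonal, with $E|G^\alpha|^2=\alpha!$ (Bargmann, 1961). Expanding each partial derivative of $F$ in its Taylor series gives
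$$\sum_\alpha|\alpha|\frac{v^{|\alpha|}}{\alpha!}|\partial^\alpha F(X)|^2=v\,E\|\nabla F(X+\sqrt vG)\|_F^2\lesssim nv\,E\exp(12k\sqrt v\|G\|),$$
where the inequality is Lemma 1(c). Gaussian concentration and $E\|G\|\lesssim\sqrt n$ give $Ee^{x\|G\|}\le\exp(Cx\sqrt n+Cx^2)$. Here $x=12k\sqrt v\lesssim\kappa/\sqrt n$, and the claim follows. $\square$

We can now bound $\mathcal R_\Gamma$. If $D>d$, the claimed rate is of constant order and $\hat\Gamma=0$ attains it. So let $D\le d$.

Condition on the first half and on $Z'$, and assume the event in Proposition 2. The weights and the pilot are then fixed. By the chain rule and Lemma 3, the variance of $\widehat\Phi(Z)$ is at most the sum in Lemma 4, taken at $X(\mu)$ with
$$v=\max_{i\ne j}\mu_{ij}e^{-2\hat\eta_{ij}}/m^2\lesssim1/(nd).$$
The mean of $\widehat\Phi(Z)$ is $F(K+R)$. Lemma 2 and Proposition 2 therefore give
$$E|\widehat\Phi(Z)-\operatorname{tr}(WK)|\lesssim\frac1{\sqrt d}\Big(\frac D\kappa+\kappa D^{2/3}+e^{C\kappa}\Big).\tag{8}$$
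With $\kappa=c\log(eD)$ and $c$ small, the bracket is $O\{D/\log(eD)\}$. The other terms of $\hat\Gamma$ have error $O(d^{-1/2})$, by A.1. This proves the upper bounds under (K).

## Appendix B: Lower bounds

We assume here only that $|b_{ij}(t)|\le2B$, that $C_0\log n\le d\le n$, and that the event in (A2) has probability $1-O(1/d)$. This covers (K), and Appendix C reduces (U) to it. Write $\theta_{ij}=u_i^\top v_j$.

### B.1 A static experiment

Suppose that, for each actor $i$, we observe $g=\lceil4Be^{4B}d\rceil$ independent draws from $(p_{ij})_j$. The DyNAM can be simulated from these draws without knowing the positions. Run the rate sub-process, and whenever $i$ is active, read its draws in order, accepting $j$ with probability $\exp\{b_{ij}(t)-2B\}\ge e^{-4B}$. The accepted receiver has law $p_{ij}(t)$.

Under (A1), the draws run out with probability $O(1/d)$, by (A2) and Chernoff's bound. All three rates are at least of order $d^{-1/2}$. It therefore suffices to prove the lower bounds in this static experiment.

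### B.2 One weak dimension

Let $P$ be a stochastic matrix with zero diagonal and entries $p_{ij}\le15/n$. This bound holds whenever $|\theta_{ij}|\le1$. For $\tau\in\mathbb R^n$ and $\sigma$ uniform on $\{\pm1\}^n$, tilt row $i$ to be proportional to $p_{ij}\exp(\tau_i\sigma_i\sigma_j)$. Let $L(\tau)$ be the likelihood ratio of the resulting mixture with respect to the untilted experiment. Let $\|\cdot\|_2$ be the $L^2$ norm in the untilted experiment. Put $\tau_0=c_0/\sqrt g$, with $c_0$ a small absolute constant.

**Lemma 5.** *The function $L$ extends analytically to complex $\tau$ with $\max_i|\tau_i|\le\tau_0$. On this set:*

*(a) $\|L(\tau)\|_2\le C$;*

*(b) $\nabla L(0)=0$;*

*(c) if $\tau$ is real and $\tau^{(i)}$ is obtained by setting $\tau_i$ to zero, then $\|L(\tau)-L(\tau^{(i)})\|_2\le C/\sqrt n$.*

Part (a) is a second moment bound below the detection threshold, in the manner of Mossel et al. (2015). Part (b) is where the absence of self-directed events enters.

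**Proof.** With $t_i=\tanh\tau_i$, a draw from $i$ to $j$ contributes the factor
$$\frac{1+t_i\sigma_i\sigma_j}{1+t_i\sigma_i(P\sigma)_i},$$
which is analytic in $\tau_i$. Its derivative at zero is $\sigma_i\{\sigma_j-(P\sigma)_i\}$. This has mean zero over $\sigma$ because $j\ne i$ and $p_{ii}=0$, which proves (b).

Let $\sigma'$ be an independent copy of $\sigma$, and put $\omega_i=\sigma_i\sigma_i'$. Summing over receivers gives $\|L(\tau)\|_2^2=E\prod_i(1+z_i)^g$, where
$$z_i=\frac{|t_i|^2\,\omega_i\{(P\omega)_i-(P\sigma)_i(P\sigma')_i\}}{\{1+t_i\sigma_i(P\sigma)_i\}\{1+\bar t_i\sigma'_i(P\sigma')_i\}} .$$
Regard $g\log(1+z_i)$ as a function of $y_i=((P\omega)_i,(P\sigma)_i,(P\sigma')_i)\in[-1,1]^3$. Its second derivatives are $O(c_0^2)$. With $\gamma_i=g|t_i|^2\le4c_0^2$,
$$g\log(1+z_i)=\gamma_i\omega_i(P\omega)_i+O(c_0^2|y_i|^2).\tag{9}$$

Sum (9) over any set of actors. The real part is bounded by a sum of four quadratic forms, each in one of the uniform sign vectors $\omega,\sigma,\sigma'$. Since $\|P\|_F\le15$, each form has trace and Frobenius norm $O(c_0^2)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that $E\exp(\sigma^\top A\sigma)\le Ce^{\operatorname{tr}A}$ when $\|A\|_F\le c$. By Hölder's inequality, the product of $(1+z_j)^g$ over any set of actors therefore has bounded second absolute moment. This proves (a).

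For (c), let $\Psi=\prod_{j\ne i}(1+z_j)^g$, which is positive for real $\tau$. The inner product of $L(\tau)$ with $L(\tau^{(i)})$ and the squared norm of $L(\tau^{(i)})$ both equal $E\Psi$. Khintchine's inequality gives $E|y_j|^4\lesssim n^{-2}$ for every $j$. So by (9),
$$\|L(\tau)-L(\tau^{(i)})\|_2^2=E[\{(1+z_i)^g-1\}\Psi]=\gamma_iE[\omega_i(P\omega)_i\Psi]+O(1/n).$$
Reversing $\sigma_i$ reverses $\omega_i$, preserves $(P\omega)_i$ and turns $\Psi$ into a variable $\Psi^*$ with the same law. The last expectation is thus $\frac12E[\omega_i(P\omega)_i(\Psi-\Psi^*)]$. Each $y_j$ moves by $O(1/n)$, so the bound on second derivatives gives
$$\log\Psi-\log\Psi^*=2\omega_i\sum_{j\ne i}\gamma_jp_{ji}\omega_j+O\Big(\frac1n\sum_j|y_j|+\frac1n\Big).$$
This has $L^4$ norm $O(n^{-1/2})$, as does $(P\omega)_i$. Now use $|\Psi-\Psi^*|\le(\Psi+\Psi^*)|\log\Psi-\log\Psi^*|$ and Hölder's inequality with exponents $4,2,4$. The expectation is $O(1/n)$. $\square$

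We shall combine several weak dimensions. With independent uniform signs $\sigma_{il}$, let
$$\theta_{ij}=\sum_l\tau_{il}\sigma_{il}\sigma_{jl},\qquad\tau_l^*=\max_i|\tau_{il}|.\tag{10}$$
If $\sum_l\tau_l^*\le1$, then $|\theta_{ij}|\le1$. In that case (A1) holds with $u_{il}=\tau_{il}\sigma_{il}/\sqrt{\tau_l^*}$ and $v_{jl}=\sqrt{\tau_l^*}\sigma_{jl}$, omitting dimensions with $\tau_l^*=0$. Since $\rho_i=\theta_{ii}-\theta_{i\cdot}-\theta_{\cdot i}+\theta_{\cdot\cdot}$, averaging over the signs gives
$$E\Big|\rho_i-\sum_l\tau_{il}\Big|\le\frac3{\sqrt n}\sum_l\tau_l^*.\tag{11}$$

### B.3 Individual summaries

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs.

For popularity, take $\theta_{ij}=s\varepsilon_j$ with $s=c/\sqrt g$, so that $\pi_j=s(\varepsilon_j-\bar\varepsilon)$. Reversing $\varepsilon_j$ changes the law of each of the $ng$ draws by $O(s^2/n)$ in Kullback–Leibler divergence. For small $c$, Pinsker's inequality shows that any guess of $\varepsilon_j$ errs with probability at least $1/4$. The risk is at least $s(1/4-n^{-1/2})\gtrsim d^{-1/2}$.

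For excess self-affinity, use (10) with $D_0=\min\{D,\lfloor c\sqrt d\rfloor\}$ dimensions and $\tau_{il}=\tau_0\varepsilon_i$. Fix $i$, and change $\tau_{il}$ from $\tau_0$ to $-\tau_0$ in one dimension at a time. At each step, condition on the other $\varepsilon_j$ and on the signs in the other dimensions. These determine a matrix $P$ as in B.2, so Lemma 5(c) bounds the total variation distance of the step by $C/\sqrt n$.

The distance between the laws given $\varepsilon_i=1$ and $\varepsilon_i=-1$ is therefore at most $CD_0/\sqrt n$. This is at most $1/2$, because $d\le n$ and $c$ is small. Any guess of $\varepsilon_i$ errs with probability at least $1/4$. By (11), the risk is at least
$$\tau_0D_0(1/4-3/\sqrt n)\gtrsim\min\{1,D/\sqrt d\}.$$

### B.4 The link

**Lemma 6.** *For every integer $J\ge1$ there is a random variable $x\in[-1,1]$ with mean $\bar x\ge1/(2J)$, such that $Ex^2\le4\bar x^2$ and $Ex^p=0$ for all odd $p$ with $3\le p\le J$.*

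**Proof.** The interpolation formula of Riesz (1914) states that a trigonometric polynomial $f$ of degree at most $2J$ satisfies
$$f'(0)=\sum_{r=1}^{4J}\frac{(-1)^{r+1}f(\phi_r)}{8J\sin^2(\phi_r/2)},\qquad\phi_r=\frac{(2r-1)\pi}{4J}.$$
The absolute values of the coefficients sum to $2J$.

Let $h(\phi)=\{\sin(J\phi/2)/(J\sin(\phi/2))\}^2$. This is an even trigonometric polynomial of degree $J-1$, with $0\le h\le h(0)=1$ and mean $1/J$. For a polynomial $q$ of degree at most $J$, apply the formula to $q(\sin\phi)h(\phi)$. We obtain
$$q'(0)=\sum_rm_r\,q(\sin\phi_r),\qquad m_r=\frac{(-1)^{r+1}h(\phi_r)}{8J\sin^2(\phi_r/2)}.$$
Here $m_*=\sum_r|m_r|\le2J$, and $\sum_r|m_r|\sin^2\phi_r\le\sum_rh(\phi_r)/(2J)=2/J$.

Let $x=\operatorname{sign}(m_r)\sin\phi_r$ with probability $|m_r|/m_*$. Then $Eq(x)=q'(0)/m_*$ for odd $q$. Hence $\bar x=1/m_*$ and the stated odd moments vanish. Also $Ex^2\le2/(Jm_*)\le4\bar x^2$. $\square$

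Suppose that $D\ge120$. Take $J=\lceil C\log(eD)\rceil$, and let $x_1,\dots,x_D$ be independent copies of $x$. Define two priors by (10), with
$$\tau_{il}=\pm s\,x_lw_i,\qquad s=\min\Big\{\frac{\tau_0}2,\frac1{22D\bar x}\Big\}.$$
Since $E|x|\le2\bar x$, Chebyshev's inequality gives $P(s\sum_l|x_l|>1)\le1/(100D)$.

Pass from one prior to the other by reversing the sign in one dimension at a time, conditioning on all other dimensions. Except with probability $1/(100D)$, these determine a matrix $P$ as in B.2. Lemma 5(a), (b) and Cauchy's estimate give
$$L(zw)=1+\sum_{p\ge2}z^pL_p,\qquad\|L_p\|_2\le C\tau_0^{-p}.$$
The variables $sx$ and $-sx$ share their moments of orders $2,\dots,J$. Their means differ, but the series has no linear term. Hence
$$\|E_xL(sxw)-E_xL(-sxw)\|_2\le C2^{-J}.$$
Summing over the $D$ steps, the two laws of the data are within $0.01+CD2^{-J}\le0.02$ in total variation. Under one of the priors, any guess of the sign is thus wrong with probability at least $0.49$.

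Put $\beta=\pm s\sum_lx_l$ and $\beta_0=sD\bar x$. Then
$$\frac1{22}\ge\beta_0\gtrsim\min\Big\{1,\frac D{\sqrt d\log(eD)}\Big\}.$$
Under either prior, the following three statements hold together with probability at least $0.79$.

- Assumption (A1) is satisfied. This fails with probability at most $0.01$.
- $\pm\beta\ge\beta_0/2$. By Chebyshev's inequality, this fails with probability at most $12/D\le0.1$.
- $n^{-1}\sum_i|\rho_i-\beta w_i|\le60\beta_0/\sqrt n$. By (11) and Markov's inequality, this fails with probability at most $0.1$.

So there are positions satisfying all three at which the guess is wrong with probability at least $0.28$. At these positions
$$\pm\Gamma\ge\beta_0\{1/(2B)-60/\sqrt n\}\ge\beta_0/(4B).$$
Taking the sign of $\hat\Gamma$ as the guess gives $\mathcal R_\Gamma\gtrsim\beta_0$.

If $D<120$, use one dimension, with $\tau_{i1}=\pm c\tau_0w_i$. For small $c$, the same power series bounds the total variation distance by $0.02$, and (11) gives $\mathcal R_\Gamma\gtrsim d^{-1/2}$. This completes the lower bounds of Theorem 1.

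If $D\ge\sqrt d\log d$, then $D\ge120$ and $\beta_0\gtrsim1$. Moreover, $60\beta_0\le3$, and the error probability in the DyNAM is at least $0.28-O(1/d)\ge1/4$. This proves Theorem 2.

## Appendix C: Unknown reciprocity

Assume (U), so that $d^3/n\le1/d$.

### C.1 Reduction to a bounded history term

Consider the first time at which an actor has sent more than $2Bd$ events, an actor has received more than $C_2d$ events, or two actors have exchanged three events in total. Up to that time $b_{ij}(t)\le2B$, so $p_{ij}(t)\le C/n$.

This time falls in $[0,T]$ with probability $O(1/d)$. The first cause is controlled by (A2). For $C_2$ large, the second has probability at most $ne^{-d}$, by Chernoff's bound. The third has probability at most $n^2(Cd/n)^3$.

We may therefore set $b=0$ after that time, at a cost of $O(1/d)$ in total variation. Appendix B applies to the modified process, which proves the lower bounds and Theorem 2 under (U).

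### C.2 Individual summaries and pilots

Call an event from $i$ to $j$ a *reply* if $j$ has previously sent an event to $i$. In the modified process, each row of $b(t)$ has $O(d)$ non-zero entries, all in $[0,2B]$. Thus
$$p_{ij}(t)=q_i(t)\,p_{ij}\,e^{b_{ij}(t)},\qquad1-\epsilon\le q_i(t)\le1,\qquad\epsilon=Cd/n.$$

Give each event of $i$ an independent *proposal* drawn from $(p_{ij})_j$ and an independent uniform variable, read from separate lists for the two halves. If the uniform is at most $q_i(t)$, the receiver is the proposal. Otherwise it is drawn with probability proportional to $p_{ij}(e^{b_{ij}(t)}-1)$, and the event is a reply. This construction has the right law.

Let $Z'$ and $Z$ count the first $M_i$ proposals in each list, with $M_i$ as in Section 4.1. These are the Poisson arrays of Appendix A. The estimators instead count the first $M_i$ actual events, without thinning. The two sets of counts differ only at events whose uniform exceeds $1-\epsilon$, and the expected number of these is $O(d^2)$.

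By Markov's inequality, the total difference is at most $n/d$ with probability $1-O(1/d)$. This is a perturbation in the sense of Appendix A. Hence A.1 and A.2 apply unchanged, and give the upper bounds for $\mathcal R_\pi$ and $\mathcal R_\rho$.

### C.3 The link

As before, let $D\le d$. Independently choose one direction for each pair of actors by a fair coin. Discard the pairs that had any contact in the first half, and call the remaining set of ordered pairs $\mathcal O$.

For $e=(i,j)\in\mathcal O$, let $Y_e$ count the events on $e$ that are among the first $M_i$ events of $i$ in the second half and are not replies. Put $Y_e=0$ outside $\mathcal O$. In Algorithm 1, replace $\widehat\Phi(Z)$ by $\widehat{\Phi_2}(Y)$, where $\Phi_2(z)=F(X(2z))$.

*Comparison with Poisson counts.* Condition on the first half and on $\mathcal O$. Call a proposal counted in $Z_{ij}$, $(i,j)\in\mathcal O$, *suspect* if its uniform exceeds $1-\epsilon$, or if $i$ occurs among the first $M_j+M''_j$ second-half proposals of $j$. Here the $M''_j$ are independent Poisson variables with mean $2Bd$. With probability $1-O(1/d)$, these proposals cover all second-half events of every actor.

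An event that is not a reply equals its proposal, so $Y\le Z$. Conversely, a proposal that is not suspect becomes an event from $i$ to $j$. If this event were a reply, the earlier event from $j$ to $i$ would differ from its own proposal and so would be a reply too. The two actors would then have exchanged three events, which C.1 excludes. Hence $Y$ counts every proposal that is not suspect.

By Poisson splitting, the counts on $\mathcal O$, their uniforms and the occurrences of the reversed pairs are independent. A proposal on $e$ is suspect with probability $\epsilon_e\lesssim d/n$. The only dependence is that proposals on the same pair share the indicator of the reversed pair. Give the second and later proposals on each pair independent copies of this indicator. This changes something with probability $O\{n^2(d/n)^3\}=O(1/d)$. Therefore, except with probability $O(1/d)$,
$$Z^\circ\le Y\le Z^\circ+Z^+,\tag{12}$$
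where $Z^\circ$ and $Z^+$ are independent Poisson arrays. On $\mathcal O$ their means are $\mu_e^\circ=(1-\epsilon_e)\mu_e$ and $\mu_e^+=\epsilon_e\mu_e$, and elsewhere they vanish.

*Error of $\widehat{\Phi_2}(Z^\circ)$.* By Lemmas 3 and 4, this variable has mean $F(X(2\mu^\circ))$ and variance $O(e^{C\kappa}/d)$. The off-diagonal entries of $X(2\mu^\circ)-X(\mu)$ are
$$\{2(1-\epsilon_e)1_{e\in\mathcal O}-1\}\exp(\delta_e)/n .$$
The coins contribute two triangular matrices, each with independent centred entries of size $O(1/n)$. By (5), their expected operator norm is $O(n^{-1/2})$. The discarded pairs and the $\epsilon_e$ contribute a matrix with absolute row and column sums $O(d/n)$, and so with operator norm $O(d/n)$.

Both $X(\mu)$ and $X(2\mu^\circ)$ have bounded Frobenius norm. Lemma 1(b) gives
$$E|F(X(2\mu^\circ))-F(X(\mu))|\lesssim k^2/\sqrt n\le\kappa^2/d\lesssim d^{-1/2}.$$

*Error from replacing $Z^\circ$ by $Y$.* Vandermonde's identity applied to (4) gives
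$$\widehat{\Phi_2}(Z^\circ+z)=\sum_{\alpha\le z}\binom z\alpha\widehat{\partial^\alpha\Phi_2}(Z^\circ).$$
Also $E\binom{Z^+}\alpha=(\mu^+)^\alpha/\alpha!\le(Cd/n)^{|\alpha|}(\mu^\circ)^\alpha/\alpha!$. Independence, the Cauchy–Schwarz inequality and Lemma 3 yield
$$\begin{aligned}
E\max_{0\le z\le Z^+}\big|\widehat{\Phi_2}(Z^\circ+z)-\widehat{\Phi_2}(Z^\circ)\big|
&\le\sum_{\alpha\ne0}\Big(\frac{Cd}n\Big)^{|\alpha|}\frac{(\mu^\circ)^\alpha}{\alpha!}\,E\big|\widehat{\partial^\alpha\Phi_2}(Z^\circ)\big|\\
&\le e^{Cd^3/n}\Big\{\sum_{\alpha\ne0}\frac{(2\mu^\circ)^\alpha}{\alpha!}|\partial^\alpha\Phi_2(\mu^\circ)|^2\Big\}^{1/2}.
\end{aligned}$$
By Lemma 4, the last expression is $O(e^{C\kappa}/\sqrt d)$.

Together with (12), Lemma 2 and Proposition 2, these bounds show that (8) holds for $\widehat{\Phi_2}(Y)$, outside an event of probability $O(1/d)$. This proves the upper bound for $\mathcal R_\Gamma$ under (U), and completes the proof of Theorem 1. $\square$
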